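\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Sparse Tracking \\ in Bilevel Data Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Data reweighting is often carried out by updating a model and the weights of its training samples simultaneously.
The main theorem of Ivanova and Ablin states that, when the weights move much faster than the model, the model follows a gradient flow driven by sparse weights.
We give a shorter proof.
We add to the error on the parameters a small multiple of the error on the weights, chosen so that their coupling cancels, and obtain a single inequality $\dot V\leq CV$.
The resulting bound is explicit and linear in the ratio of the two speeds, which is the optimal order.
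The proof needs the original Lyapunov assumption only along the trajectory.
This matters because the global form of that assumption can only hold when there is one training sample.
\end{abstract}

\section{Introduction}

When only part of a training set is relevant to the task at hand, one can try to learn how much each sample should count~\cite{ren2018,franceschi2017}.
This is a bilevel problem, since the weights are judged by the test loss of the model that they produce.
Retraining after every change of the weights is too expensive, so \emph{warm-started} solvers move the model and the weights together~\cite{dagreou2022}.
Frequent updates of the weights can, however, lead to poor solutions~\cite{ivanova2023,das2026}.

Ivanova and Ablin~\cite{ivanova2023} explain this through a continuous-time limit.
With the model frozen, mirror descent can generically converge only to sparse weights.
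Their main theorem~\cite[Theorem~2]{ivanova2023} carries this over to the joint dynamics: a slowly moving model is trained as if the weights were always at their sparse limit.

Their proof works in two stages.
It first bounds the error on the weights at every time, by solving a nonlinear comparison equation.
It then inserts this bound as a forcing term in a second differential inequality, for the parameters.
We show that \emph{the error on the weights never has to be estimated}, because it cancels in a suitable sum of the two errors.

\textbf{Contributions and paper organization}~In Section~\ref{sec:problem}, we recall \textbf{the warm-started flow} and its limiting weights, and we observe that the Lyapunov assumption of~\cite{ivanova2023} has to be localized.
In Section~\ref{sec:potential}, we \textbf{derive the main theorem from one differential inequality}, under weaker assumptions and with a rate (Theorem~\ref{thm:sparse}).
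Its complete proof is Appendix~\ref{app:main}.
The same cancellation handles the opposite regime (Theorem~\ref{thm:exact}); both theorems are numbered as in~\cite{ivanova2023}.
Section~\ref{sec:examples} gives \textbf{examples that satisfy the assumptions} and shows that the rate is attained.

\textbf{Notation:} Vectors carry the Euclidean norm and matrices the operator norm.
The probability simplex $\Delta_n\subset\mathbb{R}^n$ has vertices $e_1,\dots,e_n$.
Its points have norm at most $1$, and its diameter is at most $\sqrt2$.
Gradients and Hessians of losses are taken in $\theta$.
Solutions of ODEs are absolutely continuous curves, and relations between their derivatives hold at almost every time.

\section{Data reweighting as a slow-fast system}
\label{sec:problem}

Let $\ell_1,\dots,\ell_n:\mathbb{R}^p\to\mathbb{R}$ be the losses of the training samples, and let $F$ be the test loss.
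Weights $w\in\Delta_n$ define the training loss $G(\theta,w)=\sum_iw_i\ell_i(\theta)$.
We keep the standing assumption of~\cite{ivanova2023} throughout.

\begin{assumption}[Strong convexity]
\label{ass:convex}
The function $F$ is differentiable, and each $\ell_i$ is twice differentiable with $\nabla^2\ell_i\succeq\mu I$, where $\mu>0$.
\end{assumption}

The bilevel problem is to minimize $h(w)=F(\theta^*(w))$, where $\theta^*(w)$ is the minimizer of $G(\cdot,w)$.
Let $\Gamma(\theta)\in\mathbb{R}^{n\times p}$ have rows $\nabla\ell_i(\theta)$.
Implicit differentiation gives $\nabla h(w)=\Psi(\theta^*(w),w)$, with
\[
\Psi(\theta,w)=-\Gamma(\theta)\,[\nabla^2G(\theta,w)]^{-1}\nabla F(\theta).
\]

\subsection{The warm-started flow}

Set $P(w)=\mathrm{diag}(w)-ww^T$ and $\Phi(\theta,w)=P(w)\Psi(\theta,w)$.
The coordinates $\Phi_i=w_i(\Psi_i-\langle w,\Psi\rangle)$ sum to zero, and $\Phi_i$ vanishes when $w_i$ does.
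Gradient descent on $\theta$ at speed $\alpha>0$, together with mirror descent on $w$ at speed $\beta>0$, is the flow on $\mathbb{R}^p\times\Delta_n$ given by
\begin{equation}
\label{eq:flow}
\dot\theta=-\alpha\nabla G(\theta,w),\qquad \dot w=-\beta\,\Phi(\theta,w).
\end{equation}
We write $(\theta^{\alpha,\beta},w^{\alpha,\beta})$ for a solution started at $(\theta_0,w_0)$.

Let $B$ be the closed ball of center $0$ and radius $R=\max(\|\theta_0\|,\max_i\|\nabla\ell_i(0)\|/\mu)$.
By strong convexity, for all $w\in\Delta_n$,
\[
\langle\nabla G(\theta,w),\theta\rangle\geq\mu\|\theta\|^2+\langle\nabla G(0,w),\theta\rangle\geq\mu\|\theta\|(\|\theta\|-R).
\]
This is positive outside $B$.
Hence $B$ contains every $\theta^*(w)$, and a gradient flow of $G$ started at $\theta_0$ stays in $B$ however its weights vary.
Let $M=\max_{\theta\in B}\|\Gamma(\theta)\|$.
Since $\nabla G(\theta,w)=\Gamma(\theta)^Tw$, for $\theta\in B$ and $w,w'\in\Delta_n$ we have
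\begin{equation}
\label{eq:M}
\|\nabla G(\theta,w)\|\leq M,\qquad \|\nabla G(\theta,w)-\nabla G(\theta,w')\|\leq M\|w-w'\|.
\end{equation}
As in~\cite{ivanova2023}, the theorems concern given solutions.
Since $B\times\Delta_n$ is compact, these exist for all $t\geq0$ and are unique whenever the vector fields are locally Lipschitz.

\subsection{The limiting weights}

Freeze $\theta$ and run $\dot w=-\Phi(\theta,w)$ from $w_0$.
Ivanova and Ablin assume that this flow converges.\footnote{The formula in \cite[Assumption~2]{ivanova2023} omits the factor $P(w)$. The surrounding text and the proof refer to the mirror flow, as we do.}
We abbreviate its limit $\Omega(\theta,w_0)$ to $\Omega(\theta)$.

Their reason for its sparsity~\cite[Propositions~3, 7 and~8]{ivanova2023} can be put as follows.
The limit is a zero of $\Phi(\theta,\cdot)$, so $\Psi_i$ takes the same value for all $i$ in its support.
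If $\nabla F(\theta)\neq0$, the corresponding gradients $\nabla\ell_i(\theta)$ therefore lie on one affine hyperplane of $\mathbb{R}^p$, with normal $[\nabla^2G]^{-1}\nabla F$.
For gradients in general position, there are at most $p$ of them.

Training with these weights gives the \emph{reduced flow}
\begin{equation}
\label{eq:reduced}
\dot{\bar\theta}=-\nabla G(\bar\theta,\Omega(\bar\theta)),\qquad\bar\theta(0)=\theta_0.
\end{equation}
The main theorem of~\cite{ivanova2023} states that, for all $\beta$ and $T$,
\begin{equation}
\label{eq:claim}
\lim_{\alpha\to0}\ \sup_{t\in[0,T]}\|\theta^{\alpha,\beta}(t/\alpha)-\bar\theta(t)\|=0.
\end{equation}
Its technical assumptions are that $\Omega$ is Lipschitz and that, for some $\nu>0$, the Lyapunov inequality
\begin{equation}
\label{eq:lyap}
\langle\Phi(\theta,w),w-\Omega(\theta)\rangle\geq\nu\|w-\Omega(\theta)\|^2
\end{equation}
holds for all $\theta$ and $w$.

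\subsection{Can the Lyapunov inequality hold everywhere?}

Every vertex is a rest point of mirror descent, whereas~\eqref{eq:lyap} allows only one rest point.

\begin{proposition}
\label{prop:global}
If, for some $\theta$, inequality~\eqref{eq:lyap} holds for all $w\in\Delta_n$ with positive entries, then $n=1$.
\end{proposition}

For $n=1$ we have $w=\Omega=1$, so the two curves in~\eqref{eq:claim} coincide.
This already proves the theorem as printed, but in a way that says nothing about reweighting.
\emph{We do not use this degeneracy.}
The argument of~\cite{ivanova2023} applies~\eqref{eq:lyap} only at points that the flow visits, and we prove the theorem under this weaker hypothesis.

\section{A Single Potential for the Joint Dynamics}
\label{sec:potential}

In each regime, let $E$ be the distance from the slow variable to its limiting trajectory, and $D$ the distance from the fast variable to its current target.
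The lag $D$ makes $E$ grow at a rate proportional to $D$.
The fast flow shrinks $D$ at a much larger rate, which is also proportional to $D$.
For one small value of $c$, the two effects cancel in
\[
V=E+c\,(1+D).
\]
The constant $1$ absorbs the motion of the target.
What remains is $\dot V\leq CV$, where $C$ does not depend on the speeds and $V(0)$ is of order $c$.

\subsection{Fast parameters}

When $\alpha\gg\beta$, the target of $\theta$ is $\theta^*(w)$.
As in the original proof for this regime, we take $\Phi$ to be Lipschitz.

\begin{theorem}
\label{thm:exact}
Suppose that, on $B\times\Delta_n$, the field $\Phi$ is bounded by $K$ and is $K$-Lipschitz in each variable.
Let $\bar w$ solve $\dot{\bar w}=-P(\bar w)\nabla h(\bar w)$ from $w_0$, and let $D_0=\|\theta_0-\theta^*(w_0)\|$.
Then, for all $\alpha,\beta>0$ and $t\geq0$,
\begin{align*}
\|w^{\alpha,\beta}(t/\beta)-\bar w(t)\|&\leq\frac\beta\alpha\,\frac{K(1+D_0)}{\mu}\,e^{K(1+M/\mu)t},\\
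\|\theta^{\alpha,\beta}(t)-\theta^*(w^{\alpha,\beta}(t))\|&\leq D_0\,e^{-\mu\alpha t}+\frac\beta\alpha\,\frac{KM}{\mu^2}.
\end{align*}
\end{theorem}

Letting $\beta\to0$ gives both claims of~\cite[Theorem~1]{ivanova2023}.
The limit in the second line exists because the solution depends continuously on $\beta$.

\subsection{Fast weights}

We come to the main result.
It does not use the definition of $\Omega$ as a limit, but only the following properties.

\begin{assumption}[Attraction along the trajectory]
\label{ass:path}
The map $\Omega$ takes values in $\Delta_n$ and is $L$-Lipschitz on a set that contains $\bar\theta(t)$ and $\theta^{\alpha,\beta}(t/\alpha)$ for $t\in[0,T]$.
Inequality~\eqref{eq:lyap} holds at $(\theta^{\alpha,\beta}(t/\alpha),w^{\alpha,\beta}(t/\alpha))$ for $t\in[0,T]$.
\end{assumption}

\begin{theorem}
\label{thm:sparse}
Let $\alpha,\beta,T>0$. Under Assumption~\ref{ass:path}, for all $t\in[0,T]$,
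\[
\|\theta^{\alpha,\beta}(t/\alpha)-\bar\theta(t)\|\leq\frac\alpha\beta\,\frac{3M}{\nu}\,e^{LMt}.
\]
In particular, \eqref{eq:claim} holds whenever the same $L$ and $\nu$ work for all small $\alpha$.
\end{theorem}

The assumptions of~\cite[Theorem~2]{ivanova2023} imply Assumption~\ref{ass:path} for all $\alpha$, $\beta$ and $T$, with fixed $L$ and $\nu$.
That theorem is thus recovered in full, from any initial point.

\subsection{A criterion on the reduced flow}

The next result is a complement, and plays no part in the proof of Theorem~\ref{thm:sparse}.
It gives a condition that can be checked without knowing the joint trajectory, and it lets $w_0$ lie outside the region where~\eqref{eq:lyap} holds.

\begin{proposition}
\label{prop:local}
Let $\Phi$ be locally Lipschitz, let $\bar\theta$ solve~\eqref{eq:reduced} on $[0,T]$, and let $\Theta$ be the closed $r$-neighborhood of $\bar\theta([0,T])$, for some $r>0$.
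Suppose that $\Omega:\Theta\to\Delta_n$ is $L$-Lipschitz, that~\eqref{eq:lyap} holds for all $\theta\in\Theta$ and $w\in\Delta_n$ with $\|w-\Omega(\theta)\|\leq r$, and that the flow $\dot w=-\Phi(\theta_0,w)$ started at $w_0$ converges to $\Omega(\theta_0)$.
Then, as $\alpha/\beta\to0$,
\[
\sup_{t\in[0,T]}\|\theta^{\alpha,\beta}(t/\alpha)-\bar\theta(t)\|=O(\alpha/\beta).
\]
\end{proposition}

\section{Examples}
\label{sec:examples}

\subsection{Collapse onto one sample}

Since the coordinates of $\Phi$ sum to zero, for every $w\in\Delta_n$ we have
\begin{align*}
\langle\Phi,w-e_k\rangle&=\sum_{j\neq k}(\Psi_j-\langle w,\Psi\rangle)\,w_j(w_j+1-w_k),\\
\|w-e_k\|^2&=\sum_{j\neq k}w_j(w_j+1-w_k).
\end{align*}
So~\eqref{eq:lyap} holds with $\Omega=e_k$ wherever $\Psi_j-\langle w,\Psi\rangle\geq\nu$ for all $j\neq k$.
For continuous $\Psi$ and any $n$, this covers a neighborhood of each vertex that meets the stability condition of~\cite[Proposition~4]{ivanova2023}.

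For a concrete case, take $p=1$ and the training losses $\ell_1=\theta^2/2$ and $\ell_2=(\theta-1)^2/2$, which also appear in~\cite{das2026}.
Let $F=(\theta+1)^2/2$, $\theta_0=0$ and $w_0=(\frac12,\frac12)$.
With $\varepsilon=\alpha/\beta$, the solution at time $t/\alpha$ satisfies
\[
\dot\theta=w_2-\theta,\qquad\varepsilon\dot w_2=-w_1w_2(1+\theta).
\]
Thus $\theta$ stays in $[0,1]$, where $\Omega=e_1$, and $\bar\theta\equiv0$.
The weight $w_1$ increases, so $\Psi_2-\langle w,\Psi\rangle=w_1(1+\theta)\geq\frac12$.
Assumption~\ref{ass:path} therefore holds for all $\alpha,\beta,T$, with $L=0$ and $\nu=\frac12$.
Moreover $\varepsilon\dot w_2\geq-2w_2$, so $w_2(t)\geq\frac12e^{-2t/\varepsilon}$ and
\[
\theta(T)-\bar\theta(T)=\int_0^Te^{t-T}w_2(t)\,dt\geq\frac\varepsilon4\,e^{-T}\bigl(1-e^{-2T/\varepsilon}\bigr).
\]
The order $\alpha/\beta$ in Theorem~\ref{thm:sparse} cannot be improved.

\subsection{Limiting weights that move}

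Take $p=n=2$, $\ell_1=\frac12\theta_1^2+\theta_2^2$, $\ell_2=\theta_1^2+\frac12\theta_2^2$ and $F=\frac12\|\theta\|^2$.
Write $w=(1-s,s)$ and $\sigma(\theta)=3\theta_1^2/\|\theta\|^2-1$.
Then $\Psi_2-\Psi_1=\frac{\theta_2^2}{2-s}-\frac{\theta_1^2}{1+s}$, which gives
\[
\Phi(\theta,w)=\frac{s(1-s)\|\theta\|^2}{(1+s)(2-s)}\,\bigl(w-(1-\sigma,\sigma)\bigr).
\]
On the open set $U=\{\theta\neq0:0<\sigma(\theta)<1\}$, the limit from any $w_0$ with positive entries is therefore the smooth, non-constant map $\Omega=(1-\sigma,\sigma)$.

Along the reduced flow, $\dot\sigma=\frac23(1+\sigma)(2-\sigma)(1-2\sigma)$ and $\|\bar\theta(t)\|\geq e^{-2t}\|\theta_0\|$.
If $\theta_0\in U$, then $\sigma$ moves monotonically toward $\frac12$, and $\bar\theta([0,T])$ is a compact subset of $U$.
For small $r$, the scalar factor in $\Phi$ has a positive lower bound on the region of Proposition~\ref{prop:local}.
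That proposition thus applies for every $T$.

\section*{Discussion \& Conclusion}

The proof in~\cite{ivanova2023} uses a boundedness lemma obtained from a comparison ODE, the explicit solution of $\dot x=-ax+b\sqrt x$, a pointwise bound on the fast error, Young's inequality, and Gronwall's lemma with a forcing term.
Here boundedness takes one line, and the other steps are replaced by adding two inequalities.
Convexity in $\theta$ and linearity in $w$ also remove the need for a smoothness constant of the losses.
Working with distances instead of their squares is what makes the cancellation exact.
It improves the rate as well, since the original argument bounds the \emph{squared} error by a multiple of the ratio of speeds.

The ingredients have a long history.
The two errors $E$ and $D$ are, up to squaring, those of~\cite{ivanova2023}.
Limits such as~\eqref{eq:claim} go back to Tikhonov~\cite{tikhonov1952}, and the first-order rate is classical for smooth systems.
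The standard proofs also estimate the fast variable first and then substitute the result in the slow equation~\cite[Chapter~11]{khalil2002}, \cite[Section~4.1]{berglund2001}.
Differential inequalities for unsquared errors appear in~\cite[Section~VI.3]{hairer1996} and in the contraction approach~\cite{delvecchio2013,bousquet2015,cothren2023}, which is the closest to ours.
That approach obtains bounds for all times by requiring the reduced flow to be contracting, which we do not assume.
Weighted sums of a slow and a fast Lyapunov function are a standard way to prove stability~\cite{saberi1984}, and to analyze bilevel solvers~\cite{dagreou2022}.
Our contribution is the particular sum that reduces this theorem to $\dot V\leq CV$, together with the localization of its hypothesis.

Like the original theorem, our results need limiting weights that vary in a Lipschitz way.
They do not describe what happens when $\Omega$ jumps between vertices, or when the frozen flow oscillates.

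\appendix

\section{Proofs}

We differentiate norms in the usual way.
If $z$ is an absolutely continuous curve, then so is $\|z\|$, and $\frac{d}{dt}\|z\|=\langle u,\dot z\rangle$ almost everywhere.
Here $u$ is the \emph{direction} of $z$, equal to $z/\|z\|$ if $z\neq0$ and to $0$ otherwise.
The formula is valid at zeros of $z$ because these are minima of $\|z\|$.

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{app:main}

Let $\varepsilon=\alpha/\beta$, and write $(\theta,w)$ for the solution of~\eqref{eq:flow} at time $t/\alpha$.
Then $\dot\theta=-\nabla G(\theta,w)$ and $\dot w=-\Phi(\theta,w)/\varepsilon$, and both $\theta$ and $\bar\theta$ stay in $B$.
Let $E=\|\theta-\bar\theta\|$ and $D=\|w-\Omega(\theta)\|$, and let $u$ and $v$ be the directions of these two differences.

Convexity gives $\langle u,\nabla G(\theta,w)\rangle\geq\langle u,\nabla G(\bar\theta,w)\rangle$. Hence, by~\eqref{eq:M},
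\begin{equation}
\label{eq:E}
\dot E\leq\langle u,\nabla G(\bar\theta,\Omega(\bar\theta))-\nabla G(\bar\theta,w)\rangle\leq M\|w-\Omega(\bar\theta)\|\leq MD+LME.
\end{equation}
By~\eqref{eq:M} again, the curve $t\mapsto\Omega(\theta(t))$ is $LM$-Lipschitz. Hence, by~\eqref{eq:lyap},
\begin{equation}
\label{eq:D}
\dot D=-\frac1\varepsilon\langle v,\Phi(\theta,w)\rangle-\Bigl\langle v,\frac{d}{dt}\Omega(\theta)\Bigr\rangle\leq-\frac\nu\varepsilon D+LM.
\end{equation}
Let $c=\varepsilon M/\nu$ and $V=E+c(1+D)$.
When we add $c$ times~\eqref{eq:D} to~\eqref{eq:E}, the terms in $D$ cancel:
\begin{equation}
\label{eq:V}
\dot V\leq LM(E+c)\leq LM\,V.
\end{equation}
So $e^{-LMt}V(t)$ is non-increasing.
Since $E(0)=0$ and $D(0)\leq\sqrt2$, we conclude that $E(t)\leq V(t)\leq V(0)\,e^{LMt}\leq3c\,e^{LMt}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The map $\theta^*$ is $(M/\mu)$-Lipschitz.
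Indeed, by strong convexity and~\eqref{eq:M},
\begin{align*}
\mu\|\theta^*(w')-\theta^*(w)\|&\leq\|\nabla G(\theta^*(w'),w)\|\\
&=\|\nabla G(\theta^*(w'),w)-\nabla G(\theta^*(w'),w')\|\leq M\|w-w'\|.
\end{align*}
Let $\delta=\beta/\alpha$, and write $(\theta,w)$ for the solution at time $t/\beta$.
Then $\dot w=-\Phi(\theta,w)$ and $\dot\theta=-\nabla G(\theta,w)/\delta$, while $\dot{\bar w}=-\Phi(\theta^*(\bar w),\bar w)$.
Let $E=\|w-\bar w\|$ and $D=\|\theta-\theta^*(w)\|$.
The Lipschitz bounds on $\Phi$ and $\theta^*$ give
\[
\dot E\leq\|\Phi(\theta,w)-\Phi(\theta^*(\bar w),\bar w)\|\leq KD+K(1+M/\mu)E.
\]
We have $\langle\nabla G(\theta,w),\theta-\theta^*(w)\rangle\geq\mu D^2$, and the curve $t\mapsto\theta^*(w(t))$ is $(KM/\mu)$-Lipschitz. Therefore
\[
\dot D\leq-\frac\mu\delta D+\frac{KM}\mu.
\]
With $c=\delta K/\mu$, the potential $V=E+c(1+D)$ satisfies $\dot V\leq K(1+M/\mu)V$ and $V(0)=c(1+D_0)$.
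This is the first bound.
The inequality for $D$ integrates to $D(t)\leq D_0e^{-\mu t/\delta}+\delta KM/\mu^2$, and replacing $t$ by $\beta t$ gives the second. \qed

\subsection{Proof of Proposition~\ref{prop:global}}

The map $\Phi(\theta,\cdot)$ is continuous on $\Delta_n$, so~\eqref{eq:lyap} extends to the vertices.
There $P(e_i)=0$, so the inequality reads $0\geq\nu\|e_i-\Omega(\theta)\|^2$.
All the vertices are thus equal to $\Omega(\theta)$, and $n=1$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

We keep the notation of Appendix~\ref{app:main}.
Choose $S$ such that the frozen flow at $\theta_0$ is within $r/4$ of $\Omega(\theta_0)$ at time $S$, and let $t_0=\varepsilon S$.
Both $\theta$ and $\bar\theta$ have speed at most $M$, so $E\leq2MS\varepsilon$ on $[0,t_0]$.

In the time variable $t/\varepsilon$, the joint flow has vector field $(-\varepsilon\nabla G,-\Phi)$, which reduces to the frozen flow at $\varepsilon=0$.
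Solutions of a locally Lipschitz ODE depend continuously on such a parameter over the fixed interval $[0,S]$.
For small $\varepsilon$ we therefore have $t_0<T$, $E(t_0)<r$ and $D(t_0)\leq r/2$.

Let $t_1\leq T$ be the largest time such that $E\leq r$ and $D\leq r$ on $[t_0,t_1]$.
On this interval $\theta\in\Theta$ and~\eqref{eq:lyap} holds, so~\eqref{eq:D} and~\eqref{eq:V} are valid.
Integrating them from $t_0$ gives, on $[t_0,t_1]$,
\[
D\leq\frac r2+\frac{\varepsilon LM}\nu,\qquad E\leq V(t_0)\,e^{LMT}\leq\varepsilon\Bigl(2MS+\frac{3M}\nu\Bigr)e^{LMT}.
\]
For small $\varepsilon$, both bounds are strictly less than $r$, so $t_1=T$ by continuity.
The bound on $E$ then holds on all of $[0,T]$. \qed

\end{document}
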